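\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\Xr}{\overline{X_0^{red}}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dP}[1]{\delta_P^{(#1)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of constructive cost minimization]{Kolmogorov widths of the noise and the limits of constructive $\mathcal L^2$ cost minimization in shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Mu\~noz Ewald bounded the minimal $\mathcal L^2$ cost of a shallow ReLU network with $M$ hidden neurons and $Q\le M$ classes by $O(\delta_P)$, where $\delta_P$ is the radius of the noise relative to the class means. We determine how many directions of the noise can be deleted from this bound. Let $\dP{k}$ be the radius that remains after the best $k$ directions are projected out. For small noise, $Q\le M\le 2Q-3$, and weights of size at most $\Lambda\ge Q^C$, the worst-case minimal cost is
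\[
\dP{\lfloor M/2\rfloor}+\Lambda^{-1}\dP{M-Q+1},
\]
up to factors depending only on $Q$. Thus for $M=Q$, a network removes half of the noise directions, whatever their orientation, and in general no more. With bounded weights it removes in general only one. The upper bound is constructive and has polynomial constants. For unrestricted weights, the constant becomes independent of $Q$ if $M/2$ is lowered to $(\frac12-\epsilon)M$. It also follows that a global minimizer can fail to exist for arbitrarily tight clusters.
\end{abstract}

\maketitle

\section{Introduction}

A network trained with the square loss on clustered data has two tasks. It must send the class means to their labels, and it must suppress the deviations from these means. For $Q$ linearly independent labels, the first task alone requires $Q-1$ hidden neurons. This paper asks how much of the second task can be done when few additional neurons are available.

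Chen and Mu\~noz Ewald \cite{CE} study shallow ReLU networks with layer dimensions $(M,M,Q)$. Let $\Xr$ be the matrix of class means, $\Pen[\Xr]$ its pseudoinverse, and $Y$ the matrix of labels. They construct a network that agrees with $x\mapsto Y\Pen[\Xr]x$ on the training set, and deduce that the cost $\cC$ satisfies
\begin{equation}\label{eq-CE}
\inf\cC\le\|Y\|_{op}\,\delta_P .
\end{equation}
Here $\delta_P$ is the largest length of a normalized deviation $z=\Pen[\Xr]\Delta x$. Their network transmits every component of $z$ to the output. For $M=Q$, they point out that the activation function may reduce the noise by truncating the data, and leave open the optimal such reduction \cite[Section 3.4]{CE}.

The normalized deviations can be very anisotropic, because the pseudoinverse stretches the directions in which the class means are nearly dependent. One such direction suffices to dominate \eqref{eq-CE}. We therefore consider the Kolmogorov widths
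\[
\dP{k}=\min_{\dim V=k}\ \max_z\ \dist(z,V),\qquad \dP0=\delta_P ,
\]
and ask for the largest $k$ for which $\dP{k}$ can replace $\delta_P$ in \eqref{eq-CE}.

Counting spare neurons suggests $k=M-Q+1$. This is correct for bounded weights, but for unrestricted weights the answer is $\lfloor M/2\rfloor$. In Theorem \ref{thm-upper}, we construct a network with weights of size at most $\Lambda$ and
\begin{equation}\label{eq-law}
\cC\le Q^C\,\|Y\|_{op}\Big(\dP{\lfloor M/2\rfloor}+\frac1\Lambda\,\dP{M-Q+1}\Big).
\end{equation}
In Theorem \ref{thm-lower}, we prove lower bounds which show that neither index can be increased, and that the rate $1/\Lambda$ is exact. In Theorem \ref{thm-free}, we remove the factor $Q^C$ for unrestricted weights, at the price of an arbitrarily small proportion of the directions.

The upper bounds assume that $\delta_P$ is at most an inverse power of $Q$. They make no assumption on the sample size or on the distribution of the deviations. Sharpness is meant in the worst case over data with given bounds on the widths $\dP{k}$. The lower bounds allow all networks, including those whose hyperplanes cut through the clusters.

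\subsection{Related work}
Zero cost on clustered data is obtained in \cite{CE2} with $Q$ hidden layers. With one hidden layer, the memorization theorems of \cite{YSJ,BELM} use a width that grows with the sample size. Hong and Ling \cite{HL} give conditions on dimension, sample size and noise under which the hidden features of each class can collapse to a point. Robust memorization \cite{EYS} concerns the width that deep networks need in order to classify whole balls around the data. We know of no earlier bound for a fixed shallow architecture in terms of the higher widths of the noise.

Lim, Micha\l ek and Qi \cite{LMQ} showed by an example that the empirical risk of a shallow ReLU network need not attain its infimum. Lindsey \cite{Lin} describes the general mechanism, in which large output weights amplify an almost exact linear dependence among neurons. Our construction uses this mechanism. We show that it is unavoidable on some arbitrarily well clustered data, and find the exact rate at which the weights diverge.

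Obtaining a step function from two nearby ReLU neurons is a standard device; see \cite{BELM} for a related use. The new point in our upper bounds is that each such pair can fit a second class at the same time, for every orientation of the noise. We select coordinates by the maximal volume principle \cite{GT} and by restricted invertibility \cite{BT,SS}. The first lower bound was suggested by the decay of singular values of matrices with low displacement rank \cite{BeT}.

\subsection{Outline of paper}
Section \ref{sec-model} fixes the notation, and Section \ref{sec-main} states the results. Section \ref{sec-example} works out an example with four classes. Theorems \ref{thm-upper}, \ref{thm-lower} and \ref{thm-free} are proved in Sections \ref{sec-upper}, \ref{sec-lower} and \ref{sec-free}.

\section{Definition of the mathematical model}\label{sec-model}

We use the model of \cite{CE}. For $j\in[Q]=\{1,\dots,Q\}$, class $j$ consists of inputs $x_{0,j,i}\in\R^M$, $i=1,\dots,N_j$, and has label $y_j\in\R^Q$. Its mean is $\overline{x_{0,j}}$, and $\Delta x_{0,j,i}=x_{0,j,i}-\overline{x_{0,j}}$. The matrices
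\[
Y=[y_1\cdots y_Q],\qquad \Xr=[\overline{x_{0,1}}\cdots\overline{x_{0,Q}}]
\]
are assumed to have rank $Q$. With $\sigma(a)=\max\{0,a\}$ acting component-wise and $N=\sum_jN_j$, the network and its cost are
\[
f(x)=W_2\sigma(W_1x+b_1)+b_2,\qquad
\cC=\Big(\frac1N\sum_{j,i}|f(x_{0,j,i})-y_j|^2\Big)^{1/2},
\]
where $W_1\in\R^{M\times M}$ and $W_2\in\R^{Q\times M}$. From now on, $\|\cdot\|$ is the operator norm.

\begin{definition}
Let $z_{j,i}=\Pen[\Xr]\Delta x_{0,j,i}\in\R^Q$. For $0\le k\le Q$, set
\[
\dP{k}=\min_V\max_{j,i}\dist(z_{j,i},V),
\]
where $V$ ranges over the $k$-dimensional linear subspaces of $\R^Q$.
\end{definition}

This sequence is nonincreasing, and $\dP0$ is the parameter $\delta_P$ of \cite{CE}. We have $\dP{k}=0$ exactly when the $z_{j,i}$ span at most $k$ dimensions.

\begin{definition}
The size of a network is $\|Y^{-1}W_2\|\,\|W_1\Xr\|$. We write $\cC_\Lambda$ for the infimum of the cost over networks of size at most $\Lambda$, and $\cC_\infty$ for the infimum over all networks.
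\end{definition}

The biases are unrestricted. The size is invariant under linear changes of input and output coordinates, and under rescaling between the layers. The map $Y\Pen[\Xr]$ behind \eqref{eq-CE} can be realized on the training set with size $1$.

For the constructions, we pass to the coordinates $x=\Pen[\Xr]x_0\in\R^Q$. An input of class $j$ then has the form $x=e_j+z$, where $z$ is one of the $z_{j,i}$. It suffices to build a map $x\mapsto A\sigma(Wx+b_1)+a_0$ that is close to $e_j$ on class $j$. Indeed, the choice $W_1=W\Pen[\Xr]$, $W_2=YA$, $b_2=Ya_0$ multiplies the error by at most $\|Y\|$, and has size $\|A\|\|W\|$.

If $\delta_P\le\frac13$, the indicator of class $j$ is computed exactly on the training set by the two neurons
\begin{equation}\label{eq-step}
\chi_j(x)=3\sigma(x_j-\tfrac13)-3\sigma(x_j-\tfrac23).
\end{equation}
Using $Q-1$ of these and the output bias gives zero cost. We therefore assume throughout that
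\[
3\le Q\le M\le 2Q-3,\qquad\text{and set}\qquad d=\lfloor M/2\rfloor,\quad r=M-Q+1 .
\]
Then $1\le r\le d\le Q-2$, and $r<d$ if $M\le 2Q-4$.

The letter $C$ denotes a sufficiently large absolute constant. We write $a\lesssim b$ if $a\le Q^cb$ for an absolute constant $c$. The indicator vector of $T\subset[Q]$ is $\one_T$, and $\one=\one_{[Q]}$.

\section{Statement of Main Results}\label{sec-main}

\subsection{Upper bound on the cost}

\begin{theorem}\label{thm-upper}
Assume $\delta_P\le Q^{-C}$ and $Q^C\le\Lambda<\infty$. Then there is a network of size at most $\Lambda$ such that, for all $j,i$,
\[
|f(x_{0,j,i})-y_j|\le Q^C\|Y\|\Big(\dP{d}+\frac{\dP{r}}{\Lambda}\Big).
\]
The same bound therefore holds for $\cC_\Lambda$, and $\cC_\infty\le Q^C\|Y\|\dP{d}$.
\end{theorem}

The geometry of the construction is as follows. Two parallel neurons whose hyperplanes avoid all clusters produce a step and a ramp. The step is constant on each class, so it carries no noise. The ramp carries little noise if the hyperplanes are almost parallel to the dominant noise space $V$. Classes that nearly coincide modulo $V$ can still be separated by the step, after a slight tilt of the hyperplanes. Each pair then serves two classes, which explains the index $M/2$. The tilt is of order $1/\Lambda$, which explains the second term.

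For a reading in terms of the class means, let $\lambda_1\ge\dots\ge\lambda_Q$ be the singular values of $\Xr$, and let $\delta=\max|\Delta x_{0,j,i}|$. Then $\dP{k}\le\delta/\lambda_{Q-k}$. For $M=Q$, the bound \eqref{eq-CE} is thus controlled by the smallest singular value, and Theorem \ref{thm-upper} by the median one.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm-lower}
Let $1\le k\le Q-1$ and $0<t\le1$. There is a training set with orthonormal class means, equal class sizes, $\delta_P=t$ and $\dP{k}=0$, such that for every invertible $Y$,
\begin{align}
\|Y^{-1}\|\,\cC_\infty&\ge Q^{-Ck/(2k-M)}\;t&&\text{if }k>d,\label{eq-low1}\\
\|Y^{-1}\|\,\cC_\Lambda&\ge Q^{-Ck/(k-r)}\;\frac t\Lambda&&\text{if }k>r\text{ and }\Lambda\ge1.\label{eq-low2}
\end{align}
\end{theorem}

In particular, no bound $\cC_\infty\le K\dP{d+1}$ holds, however large $K$ and however small $\delta_P$ may be. Together, the two theorems determine the worst case.

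\begin{corollary}\label{cor-law}
Let $Y$ be the identity, let $Q^{-C}\ge t_0\ge\dots\ge t_{Q-1}\ge0$, and let $Q^C\le\Lambda\le\infty$. Then
\[
\frac12\,Q^{-CQ}\Big(t_d+\frac{t_r}\Lambda\Big)\le\sup\cC_\Lambda\le Q^C\Big(t_d+\frac{t_r}\Lambda\Big),
\]
where the supremum is over all training sets with $\dP{m}\le t_m$ for $0\le m<Q$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm-upper}. For the lower bound, apply Theorem \ref{thm-lower} with $(k,t)=(d+1,t_d)$ and with $(k,t)=(r+1,t_r)$, omitting a case if $t=0$. Each of these training sets has $\dP{m}\le t\le t_m$ for $m<k$, and $\dP{m}=0$ for $m\ge k$.
\end{proof}

\begin{remark}\label{rem-nomin}
Let $M\le2Q-4$, $r<k\le d$ and $t\le Q^{-C}$. For the training set of Theorem \ref{thm-lower}, $\cC_\Lambda$ is of exact order $\delta_P/\Lambda$ as $\Lambda\to\infty$. Hence the infimum of the cost is zero and is not attained. This applies to every $M=Q\ge4$, so the optimizer discussed in \cite[Remark 3.6]{CE} need not exist.
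\end{remark}

For fixed $\epsilon>0$, the constant in \eqref{eq-low1} is polynomial in $Q$ when $k\ge(\frac12+\epsilon)M$. The constant in \eqref{eq-low2} is polynomial when $k\ge(1+\epsilon)r$, which covers every $k>r$ if $M=Q$. We do not know whether the factor $Q^{-CQ}$ in Corollary \ref{cor-law} can be made polynomial.

\subsection{A bound independent of the number of classes}

\begin{theorem}\label{thm-free}
For every $0<\epsilon<\frac12$ there is $Q_0(\epsilon)$ with the following property. Let $Q\ge Q_0(\epsilon)$, $k\le(\frac12-\epsilon)M$ and $\delta_P\le1/(2\sqrt Q)$. Let $V\subset\R^Q$ be a subspace of dimension $k$, and let $\gamma>0$ satisfy $\gamma\ge\max_{j,i}\dist(z_{j,i},V)$. Then there is a network such that, for all $j,i$,
\begin{equation}\label{eq-free}
|f(x_{0,j,i})-y_j|\le C\epsilon^{-3}\|Y\|\big(\dist(z_{j,i},V)+Q\delta_P\gamma\big).
\end{equation}
\end{theorem}

Taking an optimal $V$ and letting $\gamma\downarrow\dP{k}$ gives
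\[
\cC_\infty\le 2C\epsilon^{-3}\|Y\|\,\dP{k}\qquad\text{if }\delta_P\le1/Q .
\]

There is also a spectral form. Let $\mu_1\ge\dots\ge\mu_Q$ be the eigenvalues of $\frac1N\sum_{j,i}z_{j,i}z_{j,i}^T$. For equal class sizes, this matrix is $\frac1Q\Delta_2^{rel}$ in the notation of \cite{CE}. Let $V$ be spanned by its first $k$ eigenvectors, and let $\gamma\downarrow\delta_P$. Then \eqref{eq-free} yields
\[
\cC_\infty\le C\epsilon^{-3}\|Y\|\Big(\Big(\sum_{m>k}\mu_m\Big)^{1/2}+Q\delta_P^2\Big).
\]
When $Y$ is the identity, the bound of \cite[Theorem 3.1]{CE} is $(\sum_{m\ge1}\mu_m)^{1/2}$. To leading order in the noise, and up to a factor depending only on $\epsilon$, its largest $(\frac12-\epsilon)M$ terms can thus be dropped.

\section{An example}\label{sec-example}

Let $M=Q=4$, so that $r=1$ and $d=2$. Let the class means and the labels be $e_1,\dots,e_4$. Suppose that $\delta_P\le\frac13$ and that all deviations lie in the plane
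\[
V=\{z:\ z_1+z_2+z_3=0,\ z_4=0\}.
\]
The first three classes coincide modulo $V$. Any neuron that distinguishes them must therefore be sensitive to directions in $V$.

For $0<\gamma\le\frac12$, put $\ell(x)=x_4+\gamma(x_1-\frac13)$ and
\[
\chi=\frac3\gamma\Big(\sigma(\ell)-\sigma\big(\ell-\frac\gamma3\big)\Big),\qquad
F=\frac{\sigma(\ell)-\frac{2\gamma}3\chi}{1-\gamma}.
\]
On the training set, $\chi$ is exactly the indicator of the union of classes $1$ and $4$. The function $F$ differs from the indicator of class $4$ by at most $2\gamma|z_1|$. With $\chi_2$ from \eqref{eq-step}, the network
\[
f=(\chi-F,\ \chi_2,\ 1-\chi-\chi_2,\ F)^T
\]
has four neurons, size $O(1/\gamma)$, and cost at most $3\gamma\delta_P$. The training set built in Section \ref{sec-lower} for $k=2$ is of this form. By \eqref{eq-low2}, no network achieves a better trade-off on it, up to a constant factor.

\section{Proof of Theorem \ref{thm-upper}}\label{sec-upper}

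We say that a scalar function $F$ has \emph{profile} $v\in\R^Q$ and \emph{error} $\eta$ if $|F(x)-v_j|\le\eta$ for every $j$ and every training input $x$ of class $j$. We need $M$ neurons whose affine combinations realize the profiles $e_1,\dots,e_Q$ with small error.

\subsection*{Step 1. Linear functions with little noise}
We use the following fact. For an $m$-dimensional subspace of $\R^n$, there are $m$ coordinates such that restriction to them is a bijection onto $\R^m$ whose inverse has entries in $[-1,1]$. To see this, take an $m\times m$ minor of largest modulus in a basis matrix, and apply Cramer's rule.

Let $V$ and $V'$ be optimal for $\dP{d}$ and $\dP{r}$. Let $V_1\subset V$ have dimension $r$ and contain the orthogonal projection of $V'$ onto $V$. Every deviation satisfies
\[
\dist(z,V_1)\le\dP{d}+\dP{r}\le2\dP{r}.
\]

Apply the fact to $V$. We obtain $I\subset[Q]$ with $|I|=d$, and the inverse $U:\R^I\to V$ of the restriction map. Let $B=[Q]\setminus I$, and define
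\[
\xi_b(x)=\big(x-U(x|_I)\big)_b,\qquad b\in B .
\]
These linear functions vanish on $V$ and have coefficients in $[-1,1]$. Thus
\begin{equation}\label{eq-xi}
\xi_b(e_j)=\delta_{bj}\ \ (j\in B),\qquad|\xi_b(e_i)|\le1\ \ (i\in I),\qquad|\xi_b(z)|\lesssim\dP{d}.
\end{equation}

Next, apply the fact to $V_1|_I\subset\R^I$ and compose with $U$. We obtain $I_1\subset I$ with $|I_1|=r$, and an inverse $U_1:\R^{I_1}\to V_1$ of the restriction map with entries bounded by $Q$. For $j\notin I_1$, the functions $\theta_j(x)=(x-U_1(x|_{I_1}))_j$ vanish on $V_1$ and have coefficients bounded by $Q$. They satisfy
\begin{equation}\label{eq-theta}
\theta_j(e_{j'})=\delta_{jj'}\ \ (j'\notin I_1),\qquad|\theta_j(z)|\lesssim\dP{r}.
\end{equation}

Put $I_2=I\setminus I_1$. Fix $b_*\in B$ and a set $B_2\subset B\setminus\{b_*\}$ with $|B_2|=|I_2|=d-r$. This is possible because $d-r\le Q-d-1$ is equivalent to $2d\le M$.

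\subsection*{Step 2. Choice of activation patterns}
Let $b\in B_2$. Both $\xi_b$ and $1-\xi_b$ take exactly the values $0$ and $1$ on $\{e_j:j\in B\}$. A \emph{gate} for $b$ is a pair $(g,T)$, with $g\in\{\xi_b,1-\xi_b\}$ and $T\subset[Q]$, that satisfies two conditions. First, for some $\tau\in[-1,\frac12]$,
\begin{equation}\label{eq-gate}
g(e_j)\ge\tau\ \ (j\in T),\qquad g(e_j)\le\tau\ \ (j\notin T).
\end{equation}
Second, $T\cap B$ equals either $B$ or $\{j\in B:g(e_j)=1\}$. To a gate we attach the vectors
\[
\varphi=\big(\one_T(j)\,g(e_j)\big)_{j\in[Q]},\qquad
\psi=\begin{cases}\one_T-\one&\text{if }B\subset T,\\ \one_T-\varphi&\text{otherwise.}\end{cases}
\]
On $B$, the vector $\varphi$ equals $e_b$ or $\one-e_b$, and $\psi$ vanishes.

We claim that for every $i\in I_2$ there are two gates for $b$ whose vectors $\psi,\psi'$ satisfy
\begin{equation}\label{eq-diff}
\psi'-\psi=\alpha e_i\qquad\text{with }\alpha\ge\tfrac12 .
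\end{equation}
By \eqref{eq-xi}, one of the two choices of $g$ has $\tau:=g(e_i)\in[-1,\frac12]$. Let $T=\{j:g(e_j)>\tau\}$. Then $(g,T)$ and $(g,T\cup\{i\})$ are gates. They satisfy \eqref{eq-diff} with $\alpha=1$ if $\tau<0$, and with $\alpha=1-\tau$ if $\tau\ge0$.

Now choose one gate for each $b\in B_2$, with vectors $\varphi^b,\psi^b$, so as to maximize $|\det\Psi|$, where
\[
\Psi=(\psi^b_i)_{b\in B_2,\,i\in I_2}.
\]
There are finitely many choices, and there is nothing to do if $I_2$ is empty. By \eqref{eq-diff}, the candidates for each row span $\R^{I_2}$. Multilinearity of the determinant shows that the maximum is positive.

Replacing row $b$ by another candidate $\psi$ multiplies the determinant by $\sum_{i\in I_2}\psi_i(\Psi^{-1})_{ib}$. This number therefore has modulus at most $1$. Applying this to both vectors in \eqref{eq-diff} gives
\begin{equation}\label{eq-Psi}
|(\Psi^{-1})_{ib}|\le4\qquad(i\in I_2,\ b\in B_2).
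\end{equation}

\subsection*{Step 3. Realizing a gate with two neurons}
Let $0<\gamma\le1$, to be chosen below. For a gate $(g,T)$ with threshold $\tau$, set
\[
q=\sum_{j\in T\setminus I_1}\theta_j-\sum_{j\notin T\cup I_1}\theta_j,\qquad \ell=g-\tau+\gamma q .
\]
For $j\notin I_1$, we have $\ell(e_j)\ge\gamma$ if $j\in T$, and $\ell(e_j)\le-\gamma$ otherwise. By \eqref{eq-xi} and \eqref{eq-theta}, there is an absolute constant $c$ such that $|\ell(e_j+z)-\ell(e_j)|$ and all $|\xi_b(z)|$ are at most
\[
\eta:=Q^c\big(\dP{d}+\gamma\dP{r}\big).
\]
Put $h=\gamma/(2Q)$, and assume for now that $\eta\le h$.

At most $r<Q$ of the numbers $\ell(e_j)$ lie in $(-\gamma,\gamma)$. Hence some interval $(a-h,a+2h)\subset(-\gamma,\gamma)$ contains none of them. The set $T'=\{j:\ell(e_j)\ge a+2h\}$ agrees with $T$ outside $I_1$. On the classes in $T'$ we have $\ell\ge a+h$, and on the other classes $\ell\le a$. It follows that
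\[
\chi=\frac{\sigma(\ell-a)-\sigma(\ell-a-h)}h
\]
has profile $\one_{T'}$ and error $0$. Moreover,
\[
G=\sigma(\ell-a)+(a+\tau-\gamma)\chi
\]
equals $g+\gamma(q-1)$ on the classes in $T'$, and vanishes on the others. So $G$ has error $\eta$, with a profile that agrees with $\varphi$ outside $I_1$ and has entries of modulus $\lesssim1$.

Consequently, these two neurons and a constant realize profiles that agree with $\varphi$ and $\psi$ outside $I_1$. The errors are at most $\eta$, and the output weights are $\lesssim1/\gamma$.

\subsection*{Step 4. The network}
We use the following neurons.
\begin{itemize}
\item For each $i\in I_1$, the two neurons in \eqref{eq-step}.
\item For each $b\in B_2$, the two neurons of the chosen gate.
\item For each $b\in B\setminus(B_2\cup\{b_*\})$, the neuron $\sigma(\xi_b+2)$. It equals $\xi_b+2$ on the training set, since $\eta\le1$.
\end{itemize}
Their number is $2d+(Q-d-1)-(d-r)=M$.

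We obtain the profiles $e_j$ in four rounds. For $i\in I_1$, use $\chi_i$. For $i\in I_2$, the vector $\sum_b(\Psi^{-1})_{ib}\psi^b$ equals $e_i$ outside $I_1$. Take the corresponding combination of the functions from Step 3, and correct its profile on $I_1$ using the first round. For $b\in B\setminus\{b_*\}$, one of $G$, $1-G$ or $\xi_b$ has a profile equal to $e_b$ on $B$. Correct it on $I$ using the first two rounds. Finally, $e_{b_*}=\one-\sum_{j\ne b_*}e_j$.

By \eqref{eq-Psi}, all coefficients in these four rounds have modulus $\lesssim1$. The resulting network therefore has error $\lesssim\eta$, with $\|A\|\lesssim1/\gamma$ and $\|W\|\lesssim1$. Let $c'\ge c$ be an absolute constant such that its size is at most $Q^{c'}/\gamma$, and take
\[
\gamma=4Q^{c'+1}\big(\dP{d}+\Lambda^{-1}\big).
\]
Then the size is at most $\Lambda$, and $Q^c\dP{d}\le h/2$. If $C$ is large enough, the hypotheses also give $\gamma\le1$ and $Q^c\gamma\dP{r}\le h/2$. This justifies the assumption $\eta\le h$. Since $\eta\lesssim\dP{d}+\dP{r}/\Lambda$, the theorem follows. \qed

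\section{Proof of Theorem \ref{thm-lower}}\label{sec-lower}

Identify $\R^Q$ with the span of the first $Q$ basis vectors of $\R^M$. Let
\[
E=[\,e_1-e_{k+1}\ \cdots\ e_k-e_{k+1}\,]\in\R^{Q\times k},\qquad h=\frac t{2M\sqrt{k^2+k}},
\]
and note that $|Eu|\ge|u|$ for all $u\in\R^k$. For each $j\in[Q]$, class $j$ consists of the points
\[
e_j+hEn,\qquad n\in\{-2M,\dots,2M\}^k .
\]
Its mean is $e_j$. The deviations lie in the range of $E$ and have maximal length $t$. Thus $\delta_P=t$ and $\dP{k}=0$.

Fix any network, and write $F=Y^{-1}f$, $A=Y^{-1}W_2$ and $a_0=Y^{-1}b_2$. Let $\rho$ be the root mean square of the residuals $|F(x_{0,j,i})-e_j|$, and put $\omega=\rho/t$. Since $\rho\le\|Y^{-1}\|\cC$, it suffices to bound $\omega$ from below.

The ratios $k/(2k-M)$ and $k/(k-r)$ in the theorem are at least $1$. We may therefore assume that $\omega\le Q^{-c_0}$ for a large absolute constant $c_0$. As $\rho\le\omega$, the network is then nonconstant on the training set. Rescaling between the layers, we arrange $\|W_1\Xr\|=1$, so that the size equals $\|A\|$.

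\subsection*{Step 1. One affine piece in each of $k+1$ classes}
The first $k+1$ classes lie in the affine space parametrized by $u\mapsto e_{k+1}+Eu$, $u\in\R^k$. In these coordinates, the preactivation of neuron $m$ is
\[
\ell_m(u)=w_m\cdot u+\beta_m .
\]
Let $W\in\R^{M\times k}$ have rows $w_m$. Class $j\le k+1$ is a grid of mesh $h$ contained in $[-2,2]^k$. Denote its center by $u_j$.

Choose $p=u_j+hn$, with $n$ uniform in $\{-2M,\dots,2M-1\}^k$. Call $p$ \emph{regular} if $|\ell_m(p)|\ge h|w_m|_\infty$ for all $m$. If $w_m\ne0$, fix all coordinates of $n$ except one at which $|w_m|_\infty$ is attained. Then $\ell_m(p)$ runs through $4M$ terms of an arithmetic progression with spacing $h|w_m|_\infty$, and at most two terms violate the inequality. Hence $p$ is regular with probability at least $\frac12$.

The point $p$ and its $k$ forward neighbors in the grid belong to class $j$. Each of them is uniform on a subset containing at least half of that class. The mean squared residual on the class is at most $Q\rho^2$. So the expected sum of the squared residuals at these $k+1$ points is at most $2Q^2\rho^2$. It follows that there is a regular point $p_j$ for which all $k+1$ residuals are at most $2Q\rho$.

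Let $s_j\in\{0,1\}^M$ indicate the neurons with $\ell_m(p_j)>0$. By regularity, $F$ agrees at $p_j$ and its forward neighbors with the affine map
\[
u\mapsto A\diag(s_j)(Wu+\beta)+a_0 .
\]
Taking differences, and using $\rho/h\lesssim\omega$ and $|p_j|\lesssim1$, we find
\begin{equation}\label{eq-pieces}
\|A\diag(s_j)W\|\lesssim\omega,\qquad|A\diag(s_j)\beta+a_0-e_j|\lesssim\omega .
\end{equation}

\subsection*{Step 2. An integer matrix}
There is $v\in\{-M,\dots,M\}^k$ with $|w_m\cdot v|\ge\frac12|w_m|_\infty$ for all $m$. Indeed, by the argument above, each of these $M$ conditions excludes at most a fraction $1/(2M+1)$ of the vectors $v$. Define
\[
\zeta=Wv,\qquad D_\zeta=\diag(\zeta),\qquad D_\beta=\diag(\beta),
\]
\[
S=[\,s_1-s_{k+1}\ \cdots\ s_k-s_{k+1}\,]\in\{0,\pm1\}^{M\times k}.
\]
From \eqref{eq-pieces} we get $\|AD_\beta S-E\|\lesssim\omega$ and $\|AD_\zeta S\|\lesssim\omega$. For $c_0$ large, this gives
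\begin{equation}\label{eq-two}
|AD_\beta Su|\ge\tfrac12|u|,\qquad|AD_\zeta Su|\lesssim\omega|u|\qquad(u\in\R^k).
\end{equation}

If row $m$ of $S$ is nonzero, then $\ell_m$ is positive at one of the $p_j$ and nonpositive at another. Thus $w_m\ne0$, and $\ell_m$ has a zero in $[-2,2]^k$. We conclude that
\begin{equation}\label{eq-rows}
\zeta_m\ne0\quad\text{and}\quad|\beta_m|\le2k|w_m|_\infty\le4Q|\zeta_m|\qquad\text{on every nonzero row of }S .
\end{equation}

Both lower bounds now rest on one observation. Suppose that $S'\in\{0,\pm1\}^{M\times k}$ is injective, and that $|S'u|\le\alpha|u|$ on a subspace of dimension $q\ge1$. Then
\begin{equation}\label{eq-int}
\alpha\ge M^{-k/q}.
\end{equation}
Indeed, $q$ singular values of $S'$ are at most $\alpha$, and the others are at most $M$. Their product is at least $1$, because $\det(S'^TS')$ is a positive integer.

\subsection*{Step 3. Proof of \eqref{eq-low1}}
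Let $q=2k-M\ge1$. The solutions $(u,u')\in\R^k\times\R^k$ of the $M$ equations
\begin{equation}\label{eq-match}
D_\zeta Su=D_\beta Su'
\end{equation}
form a space of dimension at least $q$. Applying $A$ and using \eqref{eq-two}, we see that every solution satisfies $|u'|\lesssim\omega|u|$. In particular, $u$ determines $u'$, so the first components $u$ also form a space of dimension at least $q$.

On this space, \eqref{eq-match} and \eqref{eq-rows} give, row by row,
\[
|Su|\le4Q|Su'|\lesssim\omega|u| .
\]
The matrix $S$ is injective by \eqref{eq-two}. Hence \eqref{eq-int} yields $M^{-k/q}\lesssim\omega$, which implies \eqref{eq-low1}.

\subsection*{Step 4. Proof of \eqref{eq-low2}}
Now let $\|A\|\le\Lambda$ and $k>r$. Here we use all $Q$ classes. In each class $j$, choose a point $x^j$ with residual at most $\sqrt Q\rho$. Let $H\in\R^{M\times(Q-1)}$ have the columns
\[
\sigma(W_1x^j+b_1)-\sigma(W_1x^Q+b_1),\qquad j<Q .
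\]
Since $\|W_1\Xr\|=1$ and $|x^j|\le2$, we have $\|H\|\le4\sqrt Q$. The matrix $AH$ is within $2Q\rho$ of $[\,e_j-e_Q\,]_{j<Q}$, so its smallest singular value is at least $\frac12$. Therefore the range of $H$ has dimension $Q-1=M-r$, and $|y|\le8\sqrt Q\,|Ay|$ for all $y$ in this range.

The vectors $u$ for which $D_\zeta Su$ lies in the range of $H$ form a space of dimension at least $k-r$. On this space, \eqref{eq-two} gives
\begin{equation}\label{eq-small}
|D_\zeta Su|\lesssim\omega|u| .
\end{equation}

Put $\kappa=(16QM\Lambda)^{-1}$. Let $S'$ be obtained from $S$ by setting to zero the rows with $|\zeta_m|<\kappa$. By \eqref{eq-rows},
\[
\|AD_\beta(S-S')\|\le\Lambda\cdot4Q\kappa\cdot M=\tfrac14 ,
\]
so $S'$ is injective by \eqref{eq-two}. On the space where \eqref{eq-small} holds,
\[
|S'u|\le\kappa^{-1}|D_\zeta Su|\lesssim\Lambda\omega|u| .
\]
Now \eqref{eq-int} yields $M^{-k/(k-r)}\lesssim\Lambda\omega$, which implies \eqref{eq-low2}. \qed

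\section{Proof of Theorem \ref{thm-free}}\label{sec-free}

In Section \ref{sec-upper}, powers of $Q$ were lost in choosing $B$ and in applying $\Psi^{-1}$ to noisy functions. We now choose $B$ by restricted invertibility. We also arrange that the only matrix to be inverted in the output layer acts on exact steps.

\subsection*{Step 1. Choice of coordinates}
We use the following case of \cite[Theorem 2]{SS}. If $\Pi$ is an orthogonal projector of rank $n$ in $\R^Q$ and $0<\vartheta<1$, then there is $B\subset[Q]$ with $|B|\ge\lfloor\vartheta^2n\rfloor$ such that
\[
|\Pi u|^2\ge(1-\vartheta)^2\,\frac nQ\,|u|^2\qquad\text{for all }u\text{ supported in }B .
\]
Let $\Pi$ project onto $V^\perp$, so that $n=Q-k\ge2\epsilon Q$, and take $\vartheta=1-\epsilon/8$. Then
\begin{equation}\label{eq-B}
|B|\ge Q-k-\frac{\epsilon Q}4-1 .
\end{equation}
Let $L:\R^Q\to\R^B$ be the pseudoinverse of $\Pi|_{\R^B}$. It vanishes on $V$, satisfies $Le_b=e_b$ for $b\in B$, and has norm at most $K:=(32/\epsilon^3)^{1/2}$. Write $\xi_b(x)=(Lx)_b$ and $I=[Q]\setminus B$.

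\subsection*{Step 2. Pairing the classes}
Let $s=\lceil8/\epsilon\rceil$. Split $B$ into blocks of $s$ elements, with fewer than $s$ elements left over. In each block $J$, mark two elements $b',b''$, and call the other $s-2$ elements \emph{slots}. For $b\in J\setminus\{b'\}$, define
\[
g_b=\xi_b+\sum_{a\in J}\xi_a .
\]
The values $g_b(e_j)$, $j\in B$, form the vector $e_b+\one_J$. Moreover,
\begin{equation}\label{eq-gb}
|g_b(x)|\le2\sqrt s\,\big|(Lx)|_J\big| .
\end{equation}

Say that a class $i\in I$ \emph{fits} a slot $b$ if $g_b(e_i)<1$. If $i$ fails to fit a slot of $J$, then $|(Le_i)|_J|^2\ge1/(4s)$ by \eqref{eq-gb}. This happens for at most $4sK^2$ blocks. Hence each $i$ fits all but at most $4s^2K^2$ slots.

Assign classes of $I$ to distinct slots that they fit, until no further assignment is possible. Let $\nu$ classes remain unassigned. There are at least $|B|-\epsilon Q/4-s$ slots. If $\nu>0$, all but at most $4s^2K^2$ of them are occupied. In that case, \eqref{eq-B} and $2k\le M-2\epsilon Q$ give
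\[
\nu\le Q-2|B|+\frac{\epsilon Q}4+s+4s^2K^2\le M-Q-\epsilon Q+2+s+4s^2K^2 .
\]
Thus $\nu\le M-Q$ whenever $Q\ge Q_0(\epsilon):=(2+s+4s^2K^2)/\epsilon$.

\subsection*{Step 3. The neurons}
Put $\gamma'=2\sqrt sK\gamma$, so that $|g_b(z)|\le\gamma'$ for every deviation $z$. Suppose that $g=g_b$, $\tau\in\R$ and $T\subset[Q]$ satisfy \eqref{eq-gate}. Set
\[
q(x)=\sum_{j\in T}x_j-\sum_{j\notin T}x_j,\qquad\ell=g_b-\tau+4\gamma'q .
\]
Since $|q(z)|\le\sqrt Q\delta_P\le\frac12$, we have $\ell\ge\gamma'$ on the classes in $T$, and $\ell\le-\gamma'$ on the others. A pair of neurons therefore provides
\[
\chi=\frac{\sigma(\ell+\gamma')-\sigma(\ell)}{\gamma'},\qquad G_b=\sigma(\ell)+(\tau-4\gamma')\chi .
\]
The function $\chi$ has profile $\one_T$ and error $0$, and
\begin{equation}\label{eq-G}
\big|G_b(e_j+z)-\one_T(j)g_b(e_j)\big|\le|g_b(z)|+4\gamma'\sqrt Q\,\delta_P .
\end{equation}

The network consists of the following neurons.
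\begin{itemize}
\item For the element $b''$ of each block $J$, the pair with $\tau=\frac12$ and $T=T_J:=\{j:g_{b''}(e_j)>\frac12\}$. Here $T_J\cap B=J$.
\item For a slot $b\in J$ occupied by $i$, the pair with $\tau=g_b(e_i)$. Its set $T=T_i$ is either $\{j:g_b(e_j)>\tau\}$ or this set together with $i$; the choice is made in Step 4. Since $\tau<1$, the set $T_i\cap B$ equals $J$ or $B$.
\item For an unoccupied slot $b$, one neuron with a large bias, providing $G_b=g_b$. For a leftover element $b$, one such neuron providing $G_b=\xi_b$.
\item For an unassigned class $i\in I$, the two neurons in \eqref{eq-step}.
\end{itemize}
A block uses $s$ neurons, plus one for each occupied slot. The total is
\[
|B|+(|I|-\nu)+2\nu=Q+\nu\le M .
\]

\subsection*{Step 4. The output layer}
For a class $i$ assigned to a slot of $J$, let
\[
\psi^i=\begin{cases}\one_{T_i}-\one_{T_J}&\text{if }T_i\cap B=J,\\ \one_{T_i}-\one&\text{otherwise.}\end{cases}
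\]
For an unassigned class, let $\psi^i=e_i$. All these profiles vanish on $B$ and are realized with error $0$.

In the matrix $(\psi^i_{i'})_{i,i'\in I}$, the choice left open for an assigned class $i$ changes the $i$-th diagonal entry by $1$, and changes nothing else. The determinant is affine in each of these diagonal entries, and the coefficient of their product is $1$. It is therefore nonzero for some set of choices, which we now fix. Every profile supported in $I$ is then realized with error $0$. In particular, the output coordinates indexed by $I$ can be made exact.

Let $\chi_J$ be the step with profile $\one_{T_J}$. For the output coordinates in a block $J$, take
\[
F_b=G_b-\chi_J\quad(b\ne b'),\qquad F_{b'}=\chi_J-\sum_{b\in J\setminus\{b'\}}F_b .
\]
For a leftover element, take $F_b=G_b$. Each $F_b$ has a profile equal to $e_b$ on $B$. We correct this profile on $I$, which adds no error.

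Finally, fix a training input $e_j+z$, and let $D$ be the vector of deviations of the $G_b$ from their profiles at this input. By \eqref{eq-gb} and \eqref{eq-G},
\[
|D|\le2s|Lz|+4\gamma'Q\delta_P .
\]
Passing from the $G_b$ to the $F_b$ increases the norm of the deviation by a factor of at most $\sqrt s$. Since $|Lz|\le K\dist(z,V)$, the output differs from $e_j$ by at most
\[
2s^{3/2}K\dist(z,V)+8sKQ\delta_P\gamma .
\]
As $s^{3/2}K=O(\epsilon^{-3})$, this proves \eqref{eq-free}. \qed

\end{document}
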